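\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Inf}{\mathit{Inf}}
\DeclareMathOperator{\Col}{\mathit{Col}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\begin{document}

\title{Complementation beyond Streett:\\ Tight Bounds and a Prime-Power Dichotomy}
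\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-state Streett automaton can be complemented with $2^{O(n^{2}\lg n)}$ states however many pairs it has, whereas Muller automata in general need doubly exponentially many states. We explain the difference by one parameter. The \emph{isolation number} of an acceptance condition is the largest number of accepting sets such that every union of two or more of them is rejecting; Streett conditions are those where it is at most $1$. For $n$-state Muller automata with isolation number at most $d$, where $1\le d\le 2^{n/6}$, the worst-case cost of complementation into B\"uchi or Streett automata, and of determinization into Rabin automata, is $2^{\Theta(dn^{2}\lg n)}$. When states may be uncolored and runs that eventually see no color are rejecting, a sequence of conditions has singly exponential complementation if and only if its isolation number is polynomial in the number of colors.

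The criterion reaches conditions far from Streett's. Fix $m\ge2$, and let a run be accepting if the number of final states that it visits infinitely often is a positive multiple of $m$. We prove that complementing such automata costs $2^{\Theta(n^{m}\lg n)}$ states if $m$ is a prime power, and that no bound $2^{n^{O(1)}}$ holds otherwise.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

To complement an automaton is to build another one that accepts precisely the words rejected by the first. For automata on infinite words ($\omega$-automata) the operation goes back to B\"uchi, who needed it to handle negation in monadic second-order logic~\cite{Buc62}. It is also the standard route to language containment, and hence to checking a reactive system against a nondeterministic specification.

The cost of the operation depends heavily on the acceptance condition. For B\"uchi automata with $n$ states it is $2^{\Theta(n\lg n)}$. For Rabin automata with exponentially many pairs, and therefore for Muller automata, it is doubly exponential. Streett automata can have exponentially many pairs too, and yet Cai and Zhang proved that their cost stops growing at $2^{\Theta(n^{2}\lg n)}$~\cite{CZ11a,CZ11b}. Each of these bounds comes from an argument made for one type of automata. They do not tell us which property of a condition keeps complementation singly exponential, nor whether anything essentially different from a Streett condition has that property. These two questions are the subject of this paper.

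\paragraph{Related Work.}
The bound for B\"uchi automata is due to Michel~\cite{Mic88} and Safra~\cite{Saf88}, and was sharpened by Yan~\cite{Yan08} and Schewe~\cite{Sch09}. Rabin automata with $K$ pairs cost $2^{\Theta(nK\lg n)}$, up to exponentially large $K$~\cite{KV05,CZL09}. Safra gave the first singly exponential determinization of Streett automata~\cite{Saf92}. Cai and Zhang brought it down to their complementation bound~\cite{CZ12}, and it was refined in~\cite{TWD20}. Disjunctions of polynomially many Streett conditions, which Boker calls hyper-Rabin conditions~\cite{Bok18}, reduce to the Streett case. Arbitrary Boolean (Emerson--Lei) conditions are doubly exponential~\cite{SV89}. Recent constructions for them exploit the shape of the formula~\cite{HLS25} or restrict the transition graph~\cite{AHL26}; the general bound of~\cite{HLS25} is doubly exponential in the number of colors. We know of no earlier singly exponential bound for the modular conditions studied here. Proposition~\ref{prop:succinct} shows that none can be obtained by first translating them into B\"uchi, Streett, Rabin or hyper-Rabin automata of polynomial size.

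\paragraph{Fooling Set and Full Automaton.}
Our lower bounds use established tools. In a \emph{full automaton}~\cite{SS78,Yan08} every binary relation on the states is a letter, so one can design run graphs directly. \emph{Michel's scheme}~\cite{Mic88,Lod99} looks for many periodic words that are all rejected, although any two of them interleave into accepted words. Cai and Zhang~\cite{CZ11a} index such words by an ordering of the states (an $R$-ranking) together with a permutation of the pairs for every state (an $H$-ranking). The scheme applies when the output automaton is union-closed. Yan~\cite{Yan08} handles arbitrary outputs by passing through all rankings in a single word. We use both arguments.

\paragraph{Profile.}
The \emph{profile} of a vertex in a run graph is the lexicographically best record of progress among the paths leading to it. Keeping only the edges that realize profiles preserves B\"uchi acceptance~\cite{MS95,KW08,FKVW13}. We keep one profile for each accepting set of colors, and we switch a set off whenever a larger set is waiting for one of its colors. Waiting for one color while looking at the sets that avoid it is the idea behind Safra's Streett construction~\cite{Saf92}. What is new is that the rule is correct for every condition, and that the sets of one size which remain switched on have rejecting unions. A similar invariant appears in the learning of Horn formulas~\cite{AFP92}.

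\paragraph{Restricted Intersections.}
Set systems whose intersection sizes are restricted modulo $m$ are small when $m$ is a prime power~\cite{FW81}. For other moduli they can be superpolynomially large, as Grolmusz~\cite{Gro00} showed with the polynomials of Barrington, Beigel and Rudich~\cite{BBR94}. The same distinction arises for submodular minimization~\cite{NSZ19} and Horn satisfiability~\cite{BGG19} under a congruence constraint, where the relevant families are closed under intersection. Our Lemmas~\ref{lem:inversion}, \ref{lem:periodic} and~\ref{lem:composite} are versions of ideas from this literature. Our contribution is to show that they govern the size of complements of $\omega$-automata.

\paragraph{Our Results.}
Call a family of accepting sets \emph{isolated} if every union of two or more of its members is rejecting, and let $\iota(\calF)$ be the largest size of such a family for the condition $\calF$.
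\begin{enumerate}
\item An automaton with $n$ states, $k$ colors and $\iota(\calF)\le d$ can be complemented into a B\"uchi automaton, and determinized into a Rabin automaton, with $2^{O(dnk\lg nk)}$ states (Theorem~\ref{thm:upper}).
\item For $n$-state Muller automata and $1\le d\le2^{n/6}$, the resulting bound $2^{O(dn^{2}\lg n)}$ is tight, both for union-closed complements and for deterministic Rabin automata (Theorem~\ref{thm:tight}). The case $d=1$ is the bound of Cai and Zhang for unrestricted Streett automata.
\item If states may be uncolored and the empty set of colors is rejecting, then every single condition $\calF$ costs at least $(n!)^{\iota(\calF)}$ on $4n+k$ states, whatever the acceptance condition of the output. Under this convention, a sequence of conditions has singly exponential complementation exactly when $\iota$ is polynomial in $k$ (Theorem~\ref{thm:criterion}).
\item A condition that asks a linear form with $\ell$ terms to be nonzero has $\iota\le\ell$, even in conjunction with any Streett condition. When such conditions are given explicitly, emptiness is in polynomial time and containment is in polynomial space (Theorem~\ref{thm:linear-streett}).
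\item A \emph{mod-$m$ automaton} accepts when the number of final states visited infinitely often is a positive multiple of $m$; for $m=1$ it is a B\"uchi automaton. For a fixed prime power $m$, complementation costs $2^{\Theta(n^{m}\lg n)}$. For every other fixed $m\ge2$ the cost is at least $2^{n^{\Omega(\lg n/\lg\lg n)}}$ and at most $2^{2^{O(n/\lg n)}}$ (Theorem~\ref{thm:mod}).
\end{enumerate}
So counting modulo $2$ is as expensive as strong fairness, and counting modulo $6$ is more expensive than counting modulo any fixed prime. Moreover, singly exponential conditions are not closed under conjunction, since divisibility by $6$ is divisibility by $2$ and by $3$.

\paragraph{Paper Organization.}
Section~\ref{sec:preliminaries} fixes terminology and defines the isolation number. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the general upper and lower bounds. Section~\ref{sec:counting} treats linear and modular conditions, and Section~\ref{sec:conclusion} lists what remains open. Three routine verifications are in the appendix.

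\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Basic Notations.}
The set $\{i,\dots,j\}$ is written $[i..j]$, and $\one{P}$ is $1$ if $P$ holds and $0$ otherwise. Positions in a word are numbered from $0$. Binary words of equal length, finite or infinite, are compared lexicographically with $0<1$. A family of sets is \emph{union-closed} if it contains the union of any two of its members. Constants in asymptotic notation are absolute, except that they may depend on the modulus $m$.

\paragraph{Automata and Runs.}
Let $C$ be a finite set of \emph{colors}. A \emph{condition} over $C$ is a family $\calF$ of nonempty subsets of $C$. Its members are \emph{accepting} and all other subsets are \emph{rejecting}. An \emph{automaton} is a tuple $\calA=\langle\Sigma,S,S_{0},\Delta,\chi,\calF\rangle$ with alphabet $\Sigma$, finite state set $S$, initial states $S_{0}$, transitions $\Delta\subseteq S\times\Sigma\times S$, coloring $\chi:S\to2^{C}$ and condition $\calF$. For $P\subseteq S$ let $\chi(P)=\bigcup_{s\in P}\chi(s)$.

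A \emph{run} over $w\in\Sigma^{\omega}$ is a sequence $\varrho\in S^{\omega}$ that starts in $S_{0}$ and follows $\Delta$. The states occurring in it infinitely often form $\Inf(\varrho)$, and we put $\Col(\varrho)=\chi(\Inf(\varrho))$. The run is accepting if $\Col(\varrho)\in\calF$, and $\scrL(\calA)$ is the set of words with an accepting run. Note the convention: a state may be uncolored, and a run that eventually sees no color is rejecting.

\paragraph{Acceptance Conditions and Automata Types.}
A \emph{Muller automaton} has $C=S$ and $\chi(s)=\{s\}$. Every automaton can be regarded as a Muller automaton with the \emph{table} $\calF_{\chi}=\{P\subseteq S\mid\chi(P)\in\calF\}$. It is \emph{union-closed} if its table is. We use the following ways of saying that a nonempty set $P$ is accepting.
\begin{itemize}
\item \emph{B\"uchi}, given by $F$: $P$ meets $F$.
\item \emph{Streett}, given by pairs $\langle G(i),B(i)\rangle$: for all $i$, if $P$ meets $G(i)$ then it meets $B(i)$.
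\item \emph{Rabin}, given by such pairs: for some $i$, $P$ meets $G(i)$ but not $B(i)$.
\item \emph{Mod-$m$}, given by $F$: $|P\cap F|$ is a positive multiple of $m$.
\end{itemize}
The union-closed tables are exactly the Streett tables~\cite{Zie98}. Let $\calM_{m,k}$ consist of the nonempty subsets of a $k$-element set whose size is divisible by $m$. A mod-$m$ automaton has colors $C=F$, coloring $\chi(s)=\{s\}\cap F$ and condition $\calM_{m,|F|}$.

\begin{definition}[Isolation Number]
Distinct sets $X_{1},\dots,X_{d}\in\calF$ form an \emph{isolated family} if $\bigcup_{i\in I}X_{i}\notin\calF$ for every $I\subseteq[1..d]$ with $|I|\ge2$. The \emph{isolation number} $\iota(\calF)$ is the largest size of an isolated family.
\end{definition}

\begin{lemma}
\label{lem:basic}
A condition $\calF$ is union-closed if and only if $\iota(\calF)\le1$. Furthermore, $\iota(\calF\cup\calF')\le\iota(\calF)+\iota(\calF')$ and $\iota(\calF_{\chi})\le\iota(\calF)$.
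\end{lemma}

\begin{proof}
Subfamilies of isolated families are isolated, and two accepting sets are isolated exactly when their union is rejecting. This gives the first claim. In an isolated family of $\calF\cup\calF'$, the members lying in $\calF$ are isolated for $\calF$, and likewise for $\calF'$. Finally, $P\mapsto\chi(P)$ preserves unions. It is injective on an isolated family of $\calF_{\chi}$, because two members with the same image would have an accepting union. So the image is an isolated family of the same size.
\end{proof}

\paragraph{$\Delta$-Graphs.}
The \emph{$\Delta$-graph} $\scrG_{w}$ of a word $w$ has a vertex $\langle s,l\rangle$ on \emph{level} $l$ whenever $s$ can be reached from $S_{0}$ on the first $l$ letters. An edge leads from $\langle s,l\rangle$ to $\langle s',l+1\rangle$ if $\langle s,w(l),s'\rangle\in\Delta$. A vertex $v=\langle s,l\rangle$ carries the colors $\chi(v)=\chi(s)$. Paths may start on any level. Since all vertices are reachable, every infinite path is a suffix of a run.

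\paragraph{Known Constructions.}
An $N$-state B\"uchi automaton has a B\"uchi complement with $2^{O(N\lg N)}$ states~\cite{Saf88}. It also has an equivalent deterministic Rabin automaton whose states are \emph{Safra trees}~\cite{Saf88}. These are ordered trees in which each node has one of $2N$ names, a flag and a set of states. The root holds the states reachable on the input read so far, and the other nodes hold only states reachable from accepting states. The children of a node hold disjoint sets whose union is a proper subset of the set of that node. A node keeps its name while it exists, and it is flagged only in a step in which its children have come to cover its set.

The next lemma is the core of Michel's scheme, as used in~\cite{Mic88,Lod99,CZ11a}. A \emph{boundary state} of a run over $x^{\omega}$ is a state that occurs at infinitely many positions divisible by $|x|$.

\begin{lemma}
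\label{lem:weave}
If runs $\varrho$ over $x^{\omega}$ and $\varrho'$ over $y^{\omega}$ share a boundary state, then some word in $(x^{+}y^{+})^{\omega}$ has a run $\varrho''$ with $\Inf(\varrho'')=\Inf(\varrho)\cup\Inf(\varrho')$.
\end{lemma}

\begin{proof}
Cut from $\varrho$ a loop on the shared state that reads a word in $x^{+}$ and visits exactly $\Inf(\varrho)$, and cut a similar loop from $\varrho'$. Follow $\varrho$ to the start of its loop, and then alternate the two loops.
\end{proof}

\section{Upper Bound}
\label{sec:upper}

Throughout this section $\calA$ has $n\ge2$ states and a condition $\calF$ over $k\ge1$ colors, and $d\ge1$ is an upper bound on $\iota(\calF)$. We fix a word $w$.

The plan is as follows. To check that a run sees exactly the colors of $X$ infinitely often, one can stay inside $X$ and wait for its colors in turn. Doing so for all $X\in\calF$ takes exponentially many copies of $\scrG_{w}$. But suppose that the copy for $X'$ is waiting for the color $c$. A run that realizes a smaller set $X$ containing $c$ will bring progress to the copy for $X'$, so the copy for $X$ can be switched off for the moment. We show that this rule leaves at most $kd$ copies at each vertex and loses no accepted word. We then show that the remaining copies can be computed with finite memory.

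For each $X\in\calF$ fix a sequence $c_{X}(0),c_{X}(1),\dots$ that runs through $X$ cyclically with period $|X|$.

\begin{definition}[Active Sets and Profiles]
\label{def:active}
For each vertex $v$ of $\scrG_{w}$ we define the sets $X\in\calF$ that are \emph{active} at $v$. If $v$ is on level $l$, each active set has a \emph{profile} $\pi_{X}(v)\in\{0,1\}^{l}$, an \emph{awaited color} $h_{X}(v)\in X$ and a \emph{mark} $\beta_{X}(v)\in\{0,1\}$. The definition is by increasing $l$ and, within a level, by decreasing $|X|$.
\begin{enumerate}[label=\ref{def:active}.\arabic*,ref=\ref{def:active}.\arabic*]
\item\label{en:active} $X$ is active at $v$ if $\chi(v)\subseteq X$ and no set $X'\supsetneq X$ active at $v$ has $h_{X'}(v)\in X$.
\item\label{en:profile} $\pi_{X}(v)$ is the largest word $\pi_{X}(u)\beta_{X}(u)$, where $u$ ranges over the predecessors of $v$ at which $X$ is active. If there is no such predecessor, $\pi_{X}(v)=0^{l}$.
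\item\label{en:await} $h_{X}(v)=c_{X}(j)$, where $j$ is the number of ones in $\pi_{X}(v)$, and $\beta_{X}(v)=\one{h_{X}(v)\in\chi(v)}$.
\end{enumerate}
The graph $\scrG_{X}$ consists of the vertices at which $X$ is active and those edges $\langle u,v\rangle$ of $\scrG_{w}$ between them that satisfy $\pi_{X}(v)=\pi_{X}(u)\beta_{X}(u)$. A vertex of $\scrG_{X}$ is \emph{marked} if $\beta_{X}(v)=1$. A path of $\scrG_{X}$ is \emph{good} if it has infinitely many marked vertices.
\end{definition}

\begin{example}[Active Sets]
Let $\calF=\calM_{2,4}$ over $C=\{1,2,3,4\}$, and let $v$ be uncolored. The set $C$ is active at $v$. Suppose that $h_{C}(v)=4$. Then the three pairs containing $4$ are inactive, and $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ are active. They form an isolated family, because any two of them have the odd union $\{1,2,3\}$.
\end{example}

\begin{lemma}
\label{lem:few}
At most $kd$ sets are active at any vertex.
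\end{lemma}

\begin{proof}
It suffices to show that the sets of one size that are active at $v$ form an isolated family. Let $U$ be a union of two or more of them, and suppose that $U\in\calF$. Then some active $X'\supseteq U$ has $h_{X'}(v)\in U$. Indeed, if $U$ is active we take $X'=U$, and otherwise Property~\eqref{en:active} supplies $X'$, since $\chi(v)\subseteq U$. The color $h_{X'}(v)$ belongs to one of the sets $X$ that make up $U$, and $X\subsetneq U\subseteq X'$. So $X$ is not active, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:stable}
Suppose that $\scrG_{X}$ has no good path. On every infinite path of $\scrG_{w}$ at all of whose vertices $X$ is active, $h_{X}$ is eventually constant and $\beta_{X}$ is eventually $0$.
\end{lemma}

\begin{proof}
Let $v_{l}$ be the vertex of the path on level $l$, and let $x_{l}=\pi_{X}(v_{l})0^{\omega}$. By Property~\eqref{en:profile},
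\begin{equation}
\label{eq:monotone}
x_{l}\ \le\ \pi_{X}(v_{l})\beta_{X}(v_{l})0^{\omega}\ \le\ x_{l+1}.
\end{equation}
Hence the words $x_{l}$ converge letter by letter to a word $x$, and $x_{l}\le x$ for all $l$.

Suppose that $x$ has infinitely many ones, the first at position $a$. Given $b>a$, choose $l\ge b$ such that $\pi_{X}(v_{l})$ and $x$ agree on their first $b$ letters. A vertex whose profile contains a one has a predecessor in $\scrG_{X}$, whose profile is obtained by dropping the last letter. So we can walk back in $\scrG_{X}$ from $v_{l}$ to level $a+1$. On the levels from $a+1$ to $b$, the profiles that we meet are prefixes of $x$. As $b$ is arbitrary, K\"onig's lemma gives an infinite path of $\scrG_{X}$ all of whose profiles are prefixes of $x$. Its vertex on level $l$ has mark $x(l)$. This path is good, contrary to the assumption.

Therefore $x=y0^{\omega}$ for a finite word $y$. For large $l$ the word $x_{l}$ begins with $y$ and is at most $x$, so it equals $x$. From then on $h_{X}(v_{l})$ is constant, and $\beta_{X}(v_{l})=0$ by~\eqref{eq:monotone}.
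\end{proof}

\begin{lemma}
\label{lem:correct}
$w\in\scrL(\calA)$ if and only if $\scrG_{X}$ has a good path for some $X\in\calF$.
\end{lemma}

\begin{proof}
A path of $\scrG_{X}$ carries only colors from $X$. Along it, the awaited color advances by one step after each marked vertex and is otherwise unchanged. So a good path sees every color of $X$ infinitely often, and it is a suffix of an accepting run.

Conversely, let $\varrho$ be a run with $Y=\Col(\varrho)\in\calF$, and suppose that there are no good paths. We claim that each $X\in\calF$ with $X\supseteq Y$ behaves on $\varrho$ in one of two ways. Either $X$ is inactive from some point on, or $X$ is active from some point on and awaits a fixed color outside $Y$.

We use induction on decreasing $|X|$. Late vertices $v$ of $\varrho$ satisfy $\chi(v)\subseteq Y\subseteq X$. At such vertices the activity of $X$ depends only on the activity and the awaited colors of its proper supersets, and these are eventually constant by induction. So the activity of $X$ is eventually constant. If $X$ ends up active, Lemma~\ref{lem:stable} shows that it eventually awaits a fixed color which $\varrho$ never sees again. This color is outside $Y$, and the claim follows.

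By the claim, from some point on no active proper superset of $Y$ awaits a color in $Y$. Hence $Y$ is eventually active on $\varrho$. By the claim again, it then awaits a color outside $Y$, which is impossible.
\end{proof}

Profiles grow without bound, but only their order matters. For a vertex $v$ of $\scrG_{X}$, let $r_{X}(v)\in[0..n]$ be the number of distinct profiles for $X$ on the level of $v$ that contain a one and are at most $\pi_{X}(v)$. The \emph{summary} of a level lists the states on it and, for each of its vertices $v$, the active sets $X$ with the pairs $\langle r_{X}(v),h_{X}(v)\rangle$. The two components play the roles of the $R$-ranks and $H$-ranks of~\cite{CZ11a}. The following lemma is proved in the appendix.

\begin{lemma}
\label{lem:summary}
Over all words and levels there are $2^{O(dnk\lg nk)}$ summaries. The summary of level $l$ and the letter $w(l)$ determine the summary of level $l+1$, as well as the marks on these two levels and the edges between them in every $\scrG_{X}$.
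\end{lemma}

\begin{theorem}
\label{thm:upper}
Let $\calA$ have $n\ge2$ states and a condition over $k\ge1$ colors with isolation number at most $d$, where $d\ge1$. There are a B\"uchi automaton for the complement of $\scrL(\calA)$ and a deterministic Rabin automaton for $\scrL(\calA)$, each with $2^{O(dnk\lg nk)}$ states.
\end{theorem}

\begin{proof}
Both automata keep the summary of the current level. The summary of level $0$ does not depend on the word.

\emph{Complementation.} The profiles along an infinite path of $\scrG_{X}$ are prefixes of one infinite word, whose letter at position $l$ is the mark of the path on level $l$. For each $X$ there are at most $n$ such words, since $n+1$ of them would give $n+1$ distinct profiles on one level. If no path is good, each of these words has finitely many ones. With Lemma~\ref{lem:correct}, it follows that $w\notin\scrL(\calA)$ if and only if there is an $l_{0}$ such that, for all $X$, no marked vertex on a level $l\ge l_{0}$ starts an infinite path of $\scrG_{X}$.

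The automaton guesses $l_{0}$ and checks this by the breakpoint construction~\cite{MH84}. It keeps the set $D$ of pairs $\langle s,X\rangle$ such that the current vertex with state $s$ is reachable in $\scrG_{X}$ from one of those marked vertices. It also keeps a set $O\subseteq D$. In each step $O$ is replaced by the set of its successors, or by the new $D$ if $O$ was empty. The accepting states are those after the guess in which $O$ is empty. By K\"onig's lemma they occur infinitely often exactly when the guess is right. By Lemma~\ref{lem:few} this multiplies the number of states by at most $3^{nkd}+1$.

\emph{Determinization.} Consider a B\"uchi automaton $\calB$ with states $\{\bot\}\cup(S\times\{0,1\})$ that reads $\scrG_{X}$ level by level. It starts and waits in $\bot$, may jump to any vertex, and then follows the edges of $\scrG_{X}$. The second component is the mark of the current vertex, and the states with mark $1$ are accepting. So $\calB$ accepts exactly when $\scrG_{X}$ has a good path. We run Safra's automaton for $\calB$ on all the graphs $\scrG_{X}$ in parallel and take the union of the lists of Rabin pairs. By Lemmas~\ref{lem:correct} and~\ref{lem:summary} this is a deterministic Rabin automaton for $\scrL(\calA)$.

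It remains to count its reachable states. Fix a summary, and let $n_{X}$ be the number of its vertices at which $X$ is active. Apart from $\bot$, the tree for $X$ contains only the $n_{X}$ states that stand for these vertices. The state $\bot$ is always in the root and in no other node, so the root is never flagged or replaced. There are at most $n_{X}$ other nodes. The shape, the names, the flags and the deepest node holding each state allow $2^{O(n_{X}\lg n)}$ trees, and only one tree if $n_{X}=0$. Since $\sum_{X}n_{X}\le nkd$, each summary is accompanied by $2^{O(dnk\lg n)}$ tuples of trees.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

An isolated family acts as a set of independent channels through the same states: a run may keep using one channel, but it is rejected if it keeps using two. We first arrange that any labeled graph can be used as a letter. We then put an ordering of the states on each channel, which is possible for every condition. Finally, for a suitable condition, we put an $H$-ranking on each channel.

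\begin{definition}[Track Automaton]
Let $\calF$ be a condition over $C$, let $Q$ be a finite set, and let $Q'=\{q'\mid q\in Q\}$ be a copy of it. The \emph{track automaton} $\calT(Q,\calF)$ has the disjoint union $S=Q\cup Q'\cup C$ as its states, $Q$ as its initial states and $\calF$ as its condition. Each $c\in C$ has $\chi(c)=\{c\}$, and the other states are uncolored. The automaton is full: its letters are the relations $\sigma\subseteq S\times S$, and $\sigma$ leads from $s$ to $t$ exactly when $\langle s,t\rangle\in\sigma$. A \emph{diagram} is a set $E\subseteq Q\times2^{C}\times Q$.
\end{definition}

The copy $Q'$ serves as the bypass track of~\cite{CZ11a}. The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:diagram}
For every diagram $E$ there is a nonempty word with the following property. For $q\in Q$, $s\in S$ and $X\subseteq C$, some path over this word leads from $q$ to $s$ and carries exactly the colors $X$ if and only if $\langle q,X,s\rangle\in E$.
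\end{lemma}

We write $E$ for this word as well. A run over a sequence of diagrams thus picks a triple from each of them, with matching endpoints. Its set of recurring colors is the union of the labels that it picks infinitely often.

\begin{lemma}
\label{lem:R}
Let $\calF$ be a condition over $k$ colors with $\iota(\calF)=d\ge1$, and let $n\ge2$. There is a track automaton with condition $\calF$ and $4n+k$ states such that every Muller automaton for its complement has at least $(n!)^{d}$ states.
\end{lemma}

\begin{proof}
Let $X_{1},\dots,X_{d}$ be isolated, and let $Q=\{a_{1},\dots,a_{n},u_{1},\dots,u_{n}\}$. Put $M=(n!)^{d}$. List all $d$-tuples of permutations of $[1..n]$ as $\sigma^{0},\dots,\sigma^{M-1}$, beginning with the tuple of identities, and put $\sigma^{M}=\sigma^{0}$. With $I=\{\langle a_{j},\emptyset,a_{j}\rangle\mid j\in[1..n]\}$ define
\begin{align*}
E_{\mathrm{out}}&=I\cup\{\langle a_{j},\emptyset,u_{j}\rangle\mid j\in[1..n]\},\\
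E_{l}&=I\cup\{\langle u_{\sigma^{l-1}_{i}(j)},X_{i},u_{\sigma^{l}_{i}(j)}\rangle\mid i\in[1..d],\ j\in[1..n]\}\qquad(l\in[1..M]),\\
E_{\mathrm{in}}&=I\cup\{\langle u_{j},\emptyset,a_{j'}\rangle\mid1\le j'<j\le n\}.
\end{align*}
Let $w$ be the infinite repetition of the \emph{block} $E_{\mathrm{out}}E_{1}\cdots E_{M}E_{\mathrm{in}}$.

We show that $w$ is rejected. In each block a run either stays at some $a_{j}$ or makes an excursion through $u_{1},\dots,u_{n}$. A run with finitely many excursions eventually sees no color. An excursion from $a_{j}$ that uses only one of the labels $X_{i}$ is at $u_{j}$ after $E_{M}$, so it returns to some $a_{j'}$ with $j'<j$. The index cannot decrease forever. Hence a run with infinitely many excursions uses at least two of the $X_{i}$ infinitely often, and it is rejecting because the family is isolated.

Let $\calC$ accept the complement and have fewer than $M$ states. Fix an accepting run of $\calC$ over $w$. In each block there are $0\le l<l'<M$ such that the run is in the same state after $E_{\mathrm{out}}E_{1}\cdots E_{l}$ and after $E_{\mathrm{out}}E_{1}\cdots E_{l'}$. In every block, repeat the factor $E_{l+1}\cdots E_{l'}$ once more, together with the corresponding loop of the run. This does not change the states visited infinitely often, so $\calC$ accepts the resulting word $w'$.

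In a modified block, an excursion from $a_{j}$ that uses only $X_{i}$ reaches $u_{\tau_{i}(j)}$, where $\tau_{i}=(\sigma^{l}_{i})^{-1}\sigma^{l'}_{i}$. Since $\sigma^{l}\ne\sigma^{l'}$, there are $i$ and $j$ with $\tau_{i}(j)>j$, and that excursion can return to $a_{j}$. One pair $\langle i,j\rangle$ works for infinitely many blocks. The run that makes this excursion in those blocks and otherwise stays at $a_{j}$ has the recurring colors $X_{i}$. So the track automaton accepts $w'$ too, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:H}
Let $k\ge2$ and $1\le d\le\binom{k}{\lfloor k/2\rfloor}$. There is an automaton with $5k$ states, whose condition has isolation number at most $d$, such that every union-closed automaton for its complement has at least $(k!)^{kd}$ states.
\end{lemma}

\begin{proof}
The colors are $g_{1},\dots,g_{k}$, $b_{1},\dots,b_{k}$ and a set $Z$ of $k$ further colors. Choose distinct subsets $Z_{1},\dots,Z_{d}$ of $Z$ of size $\lfloor k/2\rfloor$. Call a set of colors \emph{fair} if it contains $b_{j}$ whenever it contains $g_{j}$. Let $\calF$ consist of the fair sets $X$ such that $X\cap Z$ is one of the $Z_{i}$. It is a union of $d$ union-closed families, so $\iota(\calF)\le d$ by Lemma~\ref{lem:basic}. We take $\calT(Q,\calF)$ with $|Q|=k$.

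For a permutation $h$ of $[1..k]$ and $j\in[1..k]$ let
\[
P_{h,j}=\{g_{h(j)}\}\cup\{b_{h(l)}\mid j<l\le k\}.
\]
These are the color sets of the parallel paths in the $Q$-words of~\cite{CZ11a}. For fixed $h$, a union of one or more of them is not fair: for the least $j$ involved, it contains $g_{h(j)}$ but not $b_{h(j)}$. On the other hand, if $h$ and $h'$ first differ at $j$, then $P_{h,j}\cup P_{h',j}$ is fair, because $h(j)$ occurs after position $j$ in $h'$ and vice versa.

For each map $H$ from $Q\times[1..d]$ to permutations of $[1..k]$ define
\[
E_{H}=\{\langle q,\ Z_{i}\cup P_{H(q,i),j},\ q\rangle\mid q\in Q,\ i\in[1..d],\ j\in[1..k]\}.
\]
A run over $(E_{H})^{\omega}$ keeps to one $q$. If it uses two values of $i$ infinitely often, it sees too many colors of $Z$. Otherwise its recurring colors are not fair. So $(E_{H})^{\omega}$ is rejected.

Now let $H\ne H'$, and let $h=H(q,i)$ and $h'=H'(q,i)$ first differ at $j$. On any word in $((E_{H})^{+}(E_{H'})^{+})^{\omega}$, the run that always picks the triple indexed by $q,i,j$ has the recurring colors $Z_{i}\cup P_{h,j}\cup P_{h',j}$, so the word is accepted. By Lemma~\ref{lem:weave}, the accepting runs of a union-closed complement over the $(k!)^{kd}$ words $(E_{H})^{\omega}$ have pairwise disjoint, nonempty sets of boundary states.
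\end{proof}

\begin{theorem}
\label{thm:tight}
Let $n$ be sufficiently large and $1\le d\le2^{n/6}$. For Muller automata with at most $n$ states and isolation number at most $d$, the worst-case number of states is $2^{\Theta(dn^{2}\lg n)}$ for complementation into B\"uchi automata, for complementation into union-closed automata, and for determinization into Rabin automata.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $k=n$. For the lower bounds use Lemma~\ref{lem:H} with $k=\lfloor n/5\rfloor$. This is allowed for large $n$, since $\binom{k}{\lfloor k/2\rfloor}\ge2^{k}/(k+1)$. By Lemma~\ref{lem:basic}, the table of that automaton has isolation number at most $d$. A deterministic Rabin automaton, completed by a sink if necessary, becomes a union-closed complement when its pairs are read as Streett pairs.
\end{proof}

\begin{theorem}
\label{thm:criterion}
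For each $k\ge1$ let $\calF_{k}$ be a family of nonempty sets over $k$ colors, and consider $n$-state automata with condition $\calF_{k}$, uncolored states being allowed. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\iota(\calF_{k})$ is bounded by a polynomial in $k$.
\item All these automata have B\"uchi complements with $2^{(n+k)^{O(1)}}$ states.
\item All these automata have equivalent deterministic Rabin automata with $2^{(n+k)^{O(1)}}$ states.
\item All these automata have Muller complements with $2^{(n+k)^{O(1)}}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, (a) implies (b) and (c), and each of these implies (d). If $\calF_{k}$ is nonempty, Lemma~\ref{lem:R} gives an automaton with $k+8$ states whose Muller complements need $2^{\iota(\calF_{k})}$ states. So (d) implies (a).
\end{proof}

\section{Counting Conditions}
\label{sec:counting}

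By Lemma~\ref{lem:basic}, a union of a few Streett conditions has a small isolation number. In this section we exhibit a second source of small isolation numbers, namely cancellation in a linear form. We first bound the isolation number of linear conditions, then give a sharper complementation for them, and finally apply both to mod-$m$ automata.

\begin{definition}[Linear Condition]
Let $A_{1},\dots,A_{\ell}\subseteq C$, where $\ell\ge1$, and let $\lambda_{1},\dots,\lambda_{\ell}$ be elements of an abelian group with sum $0$. Put
\[
f(X)=\sum_{j=1}^{\ell}\lambda_{j}\,\one{X\subseteq A_{j}}.
\]
The family $\{X\subseteq C\mid f(X)\ne0\}$ is a \emph{linear condition with $\ell$ terms}.
\end{definition}

The requirement on the sum just says that $f(\emptyset)=0$. It can always be met by one extra term with $A_{j}=\emptyset$.

Let $\calW$ be a union-closed family. If some member of $\calW$ is contained in $A$, there is a largest such member. We call it the \emph{interior} of $A$ in $\calW$ and write $A^{\circ}$. For $X\in\calW$ let $\mu(X)$ be the sum of the $\lambda_{j}$ for which $A_{j}^{\circ}$ exists and equals $X$.

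\begin{lemma}
\label{lem:inversion}
The families $\{X\in\calW\mid f(X)\ne0\}$ and $\{X\in\calW\mid\mu(X)\ne0\}$ have the same maximal members. In particular, each of these maximal members is the interior of some $A_{j}$, and if $f$ vanishes on $\calW$ then so does $\mu$.
\end{lemma}

\begin{proof}
A set $Y\in\calW$ is contained in $A_{j}$ if and only if $A_{j}^{\circ}$ exists and contains $Y$. Hence $f(Y)=\sum_{X\in\calW,\,X\supseteq Y}\mu(X)$. So every $Y\in\calW$ with $f(Y)\ne0$ is contained in a maximal $X$ with $\mu(X)\ne0$, and every such $X$ has $f(X)=\mu(X)\ne0$.
\end{proof}

\begin{theorem}
\label{thm:linear-streett}
Let $\calF$ be the intersection of a linear condition with $\ell$ terms and a union-closed family $\calS$. Then $\iota(\calF)\le\ell$, and automata with $n\ge2$ states and condition $\calF$ have B\"uchi complements and equivalent deterministic Rabin automata with $2^{O(\ell n^{2}\lg n)}$ states.

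If $\calS$ is given by a list of Streett pairs over the colors, and the terms are listed with coefficients in $\bbZ$ or $\bbZ_{m}$, then emptiness of such automata is decidable in polynomial time and containment between them in polynomial space.
\end{theorem}

\begin{proof}
Take an isolated family, and let $\calW$ consist of the unions of one or more of its members. Then $\calW\subseteq\calS$, so the sets in $\calW$ with $f\ne0$ are exactly the members of the family. They are pairwise incomparable, since the union of two comparable ones would be accepting. By Lemma~\ref{lem:inversion} each is the interior of some $A_{j}$, so there are at most $\ell$. The state bounds follow from Lemma~\ref{lem:basic} and Theorem~\ref{thm:upper} applied to the table. The two algorithms are in the appendix.
\end{proof}

For a purely linear condition with polynomially many terms we can save a factor $n$ in the exponent. The complement need not identify the recurring colors of a run. It only needs to see the terms cancel. Fix an $n$-state automaton $\calA$ with a linear condition and a word $w$. Let $\scrH_{j}$ be the subgraph of $\scrG_{w}$ induced by the vertices $v$ with $\chi(v)\subseteq A_{j}$.

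\begin{definition}[Cancellation]
\label{def:cancel}
A \emph{cancellation} for $w$ consists of vertex sets $V_{1},\dots,V_{t}$ and index sets $J_{1},\dots,J_{t}\subseteq[1..\ell]$, where $t\le n\ell$, with the following properties.
\begin{enumerate}[label=\ref{def:cancel}.\arabic*,ref=\ref{def:cancel}.\arabic*]
\item\label{en:sum} $\sum_{j\in J_{i}}\lambda_{j}=0$ for every $i$, and every $j$ lies in at most $n$ of the sets $J_{i}$.
\item\label{en:disjoint} For every $j$, the sets $V_{i}$ with $j\in J_{i}$ are pairwise disjoint sets of vertices of $\scrH_{j}$.
\item\label{en:trap} Every infinite path of $\scrH_{j}$ eventually stays in one set $V_{i}$ with $j\in J_{i}$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:cancel}
$w\notin\scrL(\calA)$ if and only if $w$ has a cancellation.
\end{lemma}

\begin{proof}
Take a cancellation and a run $\varrho$. Let $I$ be the set of those $i$ for which $\varrho$ eventually stays in $V_{i}$. By Properties~\eqref{en:disjoint} and~\eqref{en:trap}, the sets $J_{i}$ with $i\in I$ are disjoint and their union is $\{j\mid\Col(\varrho)\subseteq A_{j}\}$. By Property~\eqref{en:sum}, $f(\Col(\varrho))=0$. So $w$ is rejected.

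Conversely, let $w$ be rejected. For $l<l'$ let $T(l,l')$ be the set of triples $\langle s,X,s'\rangle$ such that some path from $\langle s,l\rangle$ to $\langle s',l'\rangle$ carries exactly the colors $X$, both ends included. By Ramsey's theorem there are levels $l_{0}<l_{1}<\cdots$ and a set $T$ with $T(l_{a},l_{b})=T$ for all $a<b$. If $T$ contains $\langle s,X,s'\rangle$ and $\langle s',X',s''\rangle$, it also contains $\langle s,X\cup X',s''\rangle$. Hence $\calW_{s}=\{X\mid\langle s,X,s\rangle\in T\}$ is union-closed. Each of its members is the set of recurring colors of a run, so $f$ vanishes on $\calW_{s}$.

For $A\subseteq C$ write $s\to_{A}s'$ if $\langle s,X,s'\rangle\in T$ for some $X\subseteq A$. This relation is transitive. An \emph{$A$-class} is an equivalence class of mutual reachability under $\to_{A}$ among the states with $s\to_{A}s$. For an $A$-class $K$, let $X(A,K)$ be the union of all $X\subseteq A$ that label a triple of $T$ with both ends in $K$. For every $s\in K$ we have two facts.
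\begin{itemize}
\item $X(A,K)$ is the interior of $A$ in $\calW_{s}$, since each of those triples extends within $A$ to a loop on $s$.
\item $K$ is also the $X(A,K)$-class of $s$, since $X(A,K)\subseteq A$ and the triples connecting $K$ have their labels inside $X(A,K)$.
\end{itemize}

We index the cancellation by the pairs $\langle K,X\rangle$ such that, for some $j$, $K$ is an $A_{j}$-class and $X=X(A_{j},K)$. Let $J_{K,X}$ be the set of these $j$. Let $V_{K,X}$ consist of the vertices on the paths that lead from $K\times\{l_{a}\}$ to $K\times\{l_{a+1}\}$, for some $a$, and carry only colors from $X$.

There are at most $n$ classes for each $A_{j}$, which gives the two counting requirements. Fix $s\in K$. By the two facts, $J_{K,X}$ is exactly the set of $j$ such that the interior of $A_{j}$ in $\calW_{s}$ is $X$. Its coefficients therefore add up to $\mu(X)$, which is $0$ by Lemma~\ref{lem:inversion}. This proves Property~\eqref{en:sum}.

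If $j\in J_{K,X}$ then $X\subseteq A_{j}$, so $V_{K,X}$ lies in $\scrH_{j}$. Suppose that also $j\in J_{K',X'}$, and that $V_{K,X}$ and $V_{K',X'}$ share a vertex. If it is on one of the levels $l_{a}$, then $K$ meets $K'$. Otherwise two paths cross there, and exchanging their second halves shows that $K$ and $K'$ reach each other under $\to_{A_{j}}$. In both cases $K=K'$, and hence $X=X'$. This proves Property~\eqref{en:disjoint}.

Finally, let an infinite path of $\scrH_{j}$ be in state $s_{a}$ on level $l_{a}$, for all large $a$. Then $s_{a}\to_{A_{j}}s_{b}$ for $a<b$, so eventually all $s_{a}$ lie in one $A_{j}$-class $K$. From then on the path carries only colors from $X=X(A_{j},K)$ and stays in $V_{K,X}$. This proves Property~\eqref{en:trap}.
\end{proof}

\begin{theorem}
\label{thm:linear}
An automaton with $n\ge2$ states and a linear condition with $\ell$ terms has a B\"uchi complement with $2^{O(n\ell\lg n\ell)}$ states.
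\end{theorem}

\begin{proof}
The complement guesses a cancellation. At the start it chooses sets $J_{i}$ satisfying Property~\eqref{en:sum}, in one of at most $(n\ell+1)^{n\ell}$ ways. It then guesses the sets $V_{i}$ level by level, subject to Property~\eqref{en:disjoint}. It stores the states on the current level and, for each $j$ and each vertex, which of the at most $n$ sets $V_{i}$ with $j\in J_{i}$ contains the vertex, if any. This takes at most $2^{n}(n+1)^{n\ell}$ values.

Call an edge of $\scrH_{j}$ \emph{bad} unless both its ends lie in one set $V_{i}$ with $j\in J_{i}$. By disjointness, Property~\eqref{en:trap} fails for $j$ exactly when a path of $\scrH_{j}$ has infinitely many bad edges. A B\"uchi automaton with $2n+1$ states, reading $\scrH_{j}$ level by level, recognizes this. We complement it with $2^{O(n\lg n)}$ states and intersect the $\ell$ results, which takes $\ell\cdot2^{O(n\ell\lg n)}$ states. The product of the three factors is within the bound, and Lemma~\ref{lem:cancel} gives correctness.
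\end{proof}

We turn to mod-$m$ automata. Both halves of the dichotomy use the following classical fact.

\begin{lemma}
\label{lem:periodic}
Let $q$ be a power of a prime $p$. Every function $g:\bbN\to\bbZ_{p}$ with period $q$ has the form $g(y)=\sum_{j<q}a_{j}\binom{y}{j}$ with $a_{j}\in\bbZ_{p}$.
\end{lemma}

\begin{proof}
Modulo $p$ we have $(1+x)^{y+q}=(1+x)^{y}(1+x^{q})$, so $\binom{y}{j}$ has period $q$ in $y$ when $j<q$. The matrix $\bigl(\binom{y}{j}\bigr)_{0\le y,j<q}$ is triangular with ones on the diagonal, so these $q$ functions form a basis.
\end{proof}

The next lemma is the construction of~\cite{BBR94,Gro00}, in a form that controls all unions and not only those of two sets.

\begin{lemma}
\label{lem:composite}
If $m$ has $r\ge2$ distinct prime factors, then $\lg\iota(\calM_{m,k})=\Omega\bigl((\lg k)^{r}/(\lg\lg k)^{r-1}\bigr)$.
\end{lemma}

\begin{proof}
Let $p_{1},\dots,p_{r}$ be the prime factors, and let $t\ge2$ be an integer. Choose a power $q_{i}$ of $p_{i}$ with $t^{1/r}<q_{i}\le p_{i}t^{1/r}$, and put $D=\max_{i}q_{i}$. For each $i$ apply Lemma~\ref{lem:periodic} to $\one{y\not\equiv t\bmod q_{i}}$ and multiply by $m/p_{i}$. Adding up, we obtain integers $a_{j}\in[0..m-1]$ such that
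\[
P(y):=\sum_{j<D}a_{j}\binom{y}{j}\ \equiv\ \sum_{i=1}^{r}\frac{m}{p_{i}}\,\one{y\not\equiv t\bmod q_{i}}\pmod m .
\]
A nonempty sum of reciprocals of distinct primes is not an integer, and $q_{1}\cdots q_{r}>t$. So for $y\in[0..t]$, the number $P(y)$ is divisible by $m$ exactly when $y=t$.

For each $T\subseteq[1..t^{2}]$ with $|T|<D$ create $a_{|T|}$ colors \emph{of type $T$}. Add between $1$ and $m$ colors without a type, so that the total number $k_{0}$ of colors is divisible by $m$. For $U\subseteq[1..t^{2}]$ let $X_{U}$ consist of all colors except those whose type is a subset of $U$. Then
\[
X_{U}\ne\emptyset,\qquad|X_{U}|=k_{0}-P(|U|),\qquad X_{U}\cup X_{U'}=X_{U\cap U'}.
\]
The sets $X_{U}$ with $|U|=t$ are accepting. A union taken over two or more distinct such $U$ is a set $X_{V}$ with $|V|<t$, which is rejecting. In particular these sets are distinct, and they form an isolated family of size $\binom{t^{2}}{t}\ge t^{t}$.

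We have $k_{0}\le m(t^{2}+1)^{D}+m$, so $\lg k_{0}=O(t^{1/r}\lg t)$. Given a large $k$, take $t=\lfloor(\varepsilon\lg k/\lg\lg k)^{r}\rfloor$ with a constant $\varepsilon>0$ small enough that $k_{0}\le k$. The family remains isolated when unused colors are added, and $\lg t^{t}$ has the required order.
\end{proof}

For the upper bound when $m$ is not a prime power we quote a result from additive combinatorics. A \emph{matching vector family} in $\bbZ_{m}^{N}$ consists of vectors $u_{1},\dots,u_{d}$ and $v_{1},\dots,v_{d}$ such that $u_{i}\cdot v_{j}=0$ if and only if $i=j$. For fixed $m$, every such family has $d\le2^{O(N/\lg N)}$. Bhowmick, Dvir and Lovett~\cite{BDL14} derived this from the polynomial Freiman--Ruzsa conjecture for $\bbZ_{m}^{N}$, which was later proved by Gowers, Green, Manners and Tao~\cite{GGMT24}.

\begin{theorem}
\label{thm:mod}
Fix $m\ge2$, with $r$ distinct prime factors. Let $L_{m}(n)$ be the worst-case number of states needed to complement a mod-$m$ automaton with at most $n$ states. The following bounds hold whether the complement has to be a B\"uchi automaton or may be any Muller automaton.
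\begin{enumerate}[label=(\alph*)]
\item If $m$ is a prime power, then $L_{m}(n)=2^{\Theta(n^{m}\lg n)}$. In this case determinization into Rabin automata takes $2^{O(n^{m+1}\lg n)}$ states.
\item Otherwise $\lg\lg L_{m}(n)$ is $\Omega\bigl((\lg n)^{r}/(\lg\lg n)^{r-1}\bigr)$ and $O(n/\lg n)$.
\end{enumerate}
In particular, $L_{m}(n)=2^{n^{O(1)}}$ if and only if $m$ is a prime power.
\end{theorem}

\begin{proof}
A track automaton with condition $\calM_{m,k}$ is a mod-$m$ automaton with $F=C$, so Lemma~\ref{lem:R} applies.

(a) Let $m$ be a power of $p$, and let $k=|F|\le n$. Apply Lemma~\ref{lem:periodic} to $g(y)=\one{y\equiv k\bmod m}$. Over $\bbZ_{p}$, the function
\[
f(X)=g(k-|X|)-\one{X\subseteq\emptyset}=\sum_{j<m}a_{j}\sum_{T\subseteq C,\ |T|=j}\one{X\subseteq C\setminus T}\ -\ \one{X\subseteq\emptyset}
\]
is nonzero exactly on $\calM_{m,k}$. So this condition is linear with $O(n^{m-1})$ terms, and Theorems~\ref{thm:linear} and~\ref{thm:linear-streett} give the two upper bounds.

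For the lower bound let $n$ be large, and take the largest $k\le n/2$ with $k\equiv-1\bmod m$. The sets of size $k-m+1$ are accepting. A union of two or more has its size in $[k-m+2..k]$, which contains no multiple of $m$. Thus $\iota(\calM_{m,k})\ge\binom{k}{m-1}=\Omega(n^{m-1})$. Lemma~\ref{lem:R}, with $\lfloor n/8\rfloor$ in place of $n$, gives $2^{\Omega(n^{m}\lg n)}$.

(b) Lemma~\ref{lem:R} gives $L_{m}(n)\ge2^{\iota(\calM_{m,n-8})}$, so the lower bound follows from Lemma~\ref{lem:composite}. For the upper bound let $X_{1},\dots,X_{d}$ be isolated in $\calM_{m,k}$, where $k\le n$, and let $z_{i}$ be the characteristic vector of $C\setminus X_{i}$. Put $u_{i}=\langle z_{i},1\rangle$ and $v_{j}=\langle-z_{j},k\rangle$. Then $u_{i}\cdot v_{j}=|X_{i}\cup X_{j}|$, which is $0$ modulo $m$ exactly when $i=j$. Hence $d\le2^{O(n/\lg n)}$, and Theorem~\ref{thm:upper} completes the proof.
\end{proof}

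The opposite requirement, that $|\Inf(\varrho)\cap F|$ is \emph{not} a multiple of $m$, costs $2^{\Theta(n^{2}\lg n)}$ for every fixed $m\ge2$. Indeed, $|X|=k\one{X\subseteq C}-\sum_{c\in C}\one{X\subseteq C\setminus\{c\}}$ is a form with $k+1$ terms over $\bbZ_{m}$, so Theorem~\ref{thm:linear} applies. When $m$ divides $k$, the $k$ sets of size $k-1$ are isolated, so Lemma~\ref{lem:R} gives the matching lower bound.

It remains to see that these automata are not small automata of a classical type in disguise. A B\"uchi or Streett table is union-closed. A Rabin table with $K$ pairs, a disjunction of $K$ Streett conditions and a table that lists $K$ sets are all unions of $K$ union-closed families.

\begin{proposition}
\label{prop:succinct}
For every $k\ge2$ there is a deterministic mod-$2$ automaton with $k$ states with the following property. If an equivalent automaton has $N$ states and its table is a union of $K$ union-closed families, then $NK\ge2^{k/2-1}-1$.
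\end{proposition}

\begin{proof}
Take $k$ letters and one final state for each, and let every letter lead to its own state. A word is accepted when an even number of letters occur in it infinitely often. For each of the $2^{k-1}-1$ nonempty even sets $X$ of letters, let the word $x_{X}$ list $X$. Choose an accepting run of the equivalent automaton over $(x_{X})^{\omega}$. Assign to $X$ a boundary state of this run and one of the $K$ families that accepts it.

If $X$ and $X'$ receive the same state and family, then $|X\cup X'|$ is even by Lemma~\ref{lem:weave}, and so is $|X\cap X'|$. The characteristic vectors of the sets with one assignment thus span a subspace of $\bbZ_{2}^{k}$ that is contained in its orthogonal complement. Such a subspace has at most $2^{k/2}$ elements. Hence $NK\cdot2^{k/2}\ge2^{k-1}-1$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Cai and Zhang observed that additional Streett pairs eventually stop making complementation harder, while additional Rabin pairs do not. The isolation number accounts for this. Intersecting union-closed families keeps it at most $1$, and each disjunct can add $1$ to it. Linear conditions show that it can also be small when the condition has no short description by pairs.

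Three gaps remain. First, for an individual condition and $n\ge k$, Theorem~\ref{thm:upper} and Lemma~\ref{lem:R} differ by a factor $O(k)$ in the exponent. The isolation number alone cannot remove this factor, since it is $1$ for both B\"uchi and Streett conditions. Second, for a prime power $m$ we have located the cost of determinization only between $2^{\Omega(n^{m}\lg n)}$ and $2^{O(n^{m+1}\lg n)}$. Third, for other moduli our bounds are far apart. By the proof of Theorem~\ref{thm:mod}, a lower bound on $\lg\lg L_{m}(n)$ of higher order would yield matching vector families larger than Grolmusz's.

The convention about the empty set cannot simply be dropped from Theorem~\ref{thm:criterion}. Suppose that all sets of at most $\lfloor k/2\rfloor$ colors are accepting, the empty one included. The largest of them form an isolated family of exponential size. Yet a complement needs only $2^{O(n+k)}$ states, as it can go through these sets in turn and use a breakpoint to check that every run leaves the current one. Theorems~\ref{thm:tight} and~\ref{thm:mod} concern ordinary Muller and mod-$m$ automata and do not depend on the convention.

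\begin{thebibliography}{GGMT24}
\small

\bibitem[AFP92]{AFP92}
D.~Angluin, M.~Frazier and L.~Pitt. Learning conjunctions of Horn clauses. \emph{Machine Learning} 9, 1992.

\bibitem[AHL$^{+}$26]{AHL26}
O.~Alexaj, V.~Havlena, O.~Leng\'al, Y.~Li and N.~Mazzocchi. Complementing Emerson--Lei elevator automata. arXiv:2606.26768, 2026.

\bibitem[BBR94]{BBR94}
D.~A.~M. Barrington, R.~Beigel and S.~Rudich. Representing Boolean functions as polynomials modulo composite numbers. \emph{Computational Complexity} 4, 1994.

\bibitem[BDL14]{BDL14}
A.~Bhowmick, Z.~Dvir and S.~Lovett. New bounds for matching vector families. \emph{SIAM Journal on Computing} 43, 2014.

\bibitem[BGG19]{BGG19}
J.~Brakensiek, S.~Gopi and V.~Guruswami. CSPs with global modular constraints: algorithms and hardness via polynomial representations. In \emph{STOC}, 2019.

\bibitem[Bok18]{Bok18}
U.~Boker. Why these automata types? In \emph{LPAR}, 2018.

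\bibitem[B\"uc62]{Buc62}
J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}, 1962.

\bibitem[CZ11a]{CZ11a}
Y.~Cai and T.~Zhang. A tight lower bound for Streett complementation. arXiv:1102.2963, 2011.

\bibitem[CZ11b]{CZ11b}
Y.~Cai and T.~Zhang. Tight upper bounds for Streett and parity complementation. arXiv:1102.2960, 2011.

\bibitem[CZ12]{CZ12}
Y.~Cai and T.~Zhang. Can nondeterminism help complementation? In \emph{GandALF}, 2012. arXiv:1110.5942.

\bibitem[CZL09]{CZL09}
Y.~Cai, T.~Zhang and H.~Luo. An improved lower bound for the complementation of Rabin automata. In \emph{LICS}, 2009.

\bibitem[EL87]{EL87}
E.~A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. \emph{Science of Computer Programming} 8, 1987.

\bibitem[FKVW13]{FKVW13}
S.~Fogarty, O.~Kupferman, M.~Y. Vardi and T.~Wilke. Unifying B\"uchi complementation constructions. \emph{Logical Methods in Computer Science} 9, 2013.

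\bibitem[FW81]{FW81}
P.~Frankl and R.~M. Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica} 1, 1981.

\bibitem[GGMT24]{GGMT24}
W.~T. Gowers, B.~Green, F.~Manners and T.~Tao. Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244, 2024.

\bibitem[Gro00]{Gro00}
V.~Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. \emph{Combinatorica} 20, 2000.

\bibitem[HL\v{S}25]{HLS25}
V.~Havlena, O.~Leng\'al and B.~\v{S}mahl\'ikov\'a. Complementation of Emerson--Lei automata. In \emph{FoSSaCS}, 2025. arXiv:2410.11644.

\bibitem[KV05]{KV05}
O.~Kupferman and M.~Y. Vardi. Complementation constructions for nondeterministic automata on infinite words. In \emph{TACAS}, 2005.

\bibitem[KW08]{KW08}
D.~K\"ahler and T.~Wilke. Complementation, disambiguation, and determinization of B\"uchi automata unified. In \emph{ICALP}, 2008.

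\bibitem[L\"od99]{Lod99}
C.~L\"oding. Optimal bounds for transformations of $\omega$-automata. In \emph{FSTTCS}, 1999.

\bibitem[MH84]{MH84}
S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science} 32, 1984.

\bibitem[Mic88]{Mic88}
M.~Michel. Complementation is more difficult with automata on infinite words. Manuscript, CNET, Paris, 1988.

\bibitem[MS95]{MS95}
D.~E. Muller and P.~E. Schupp. Simulating alternating tree automata by nondeterministic automata. \emph{Theoretical Computer Science} 141, 1995.

\bibitem[NSZ19]{NSZ19}
M.~N\"agele, B.~Sudakov and R.~Zenklusen. Submodular minimization under congruency constraints. \emph{Combinatorica} 39, 2019.

\bibitem[Saf88]{Saf88}
S.~Safra. On the complexity of $\omega$-automata. In \emph{FOCS}, 1988.

\bibitem[Saf92]{Saf92}
S.~Safra. Exponential determinization for $\omega$-automata with strong-fairness acceptance condition. In \emph{STOC}, 1992.

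\bibitem[Sch09]{Sch09}
S.~Schewe. B\"uchi complementation made tight. In \emph{STACS}, 2009.

\bibitem[SS78]{SS78}
W.~J. Sakoda and M.~Sipser. Nondeterminism and the size of two way finite automata. In \emph{STOC}, 1978.

\bibitem[SV89]{SV89}
S.~Safra and M.~Y. Vardi. On $\omega$-automata and temporal logic. In \emph{STOC}, 1989.

\bibitem[TWD20]{TWD20}
C.~Tian, W.~Wang and Z.~Duan. Making Streett determinization tight. In \emph{LICS}, 2020. arXiv:2006.16476.

\bibitem[Yan08]{Yan08}
Q.~Yan. Lower bounds for complementation of $\omega$-automata via the full automata technique. \emph{Logical Methods in Computer Science} 4, 2008.

\bibitem[Zie98]{Zie98}
W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200, 1998.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:summary}]
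Order $\calF$ by decreasing size, breaking ties in a fixed way. At a vertex with a given state, Property~\eqref{en:active} shows that the earlier active sets and their awaited colors determine the next active set. So the names of the sets need not be recorded. A summary is determined by giving, for each state, either the information that it is absent or a list of at most $kd$ pairs from $[0..n]\times C$. This allows at most $\bigl((k(n+1)+1)^{kd}+1\bigr)^{n}$ summaries.

The marks on a level can be read off its summary. For vertices $u$ of $\scrG_{X}$ on level $l$, the pairs $\langle r_{X}(u),\beta_{X}(u)\rangle$ compare lexicographically exactly as the words $\pi_{X}(u)\beta_{X}(u)$ do, and $\langle0,0\rangle$ corresponds to $0^{l+1}$. The states on level $l+1$ are found by the subset construction. For a vertex $v$ on that level, let its \emph{$X$-key} be the largest pair among its predecessors at which $X$ is active, or $\langle0,0\rangle$ if there is none.

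Process the sets $X$ by decreasing size. Property~\eqref{en:active} tells us at which vertices $v$ on level $l+1$ the set $X$ is active. The edges of $\scrG_{X}$ into such a vertex come from the predecessors $u$ that attain its key. For any such $u$, the color $h_{X}(v)$ is $h_{X}(u)$ if $\beta_{X}(u)=0$, and the next color in the cyclic order of $X$ otherwise. If there is no such $u$, it is $c_{X}(0)$. Finally, $r_{X}(v)$ is the number of distinct $X$-keys other than $\langle0,0\rangle$ that belong to vertices of $\scrG_{X}$ on level $l+1$ and do not exceed the key of $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diagram}]
For states $s$ and $t$, let $[s\to t]$ be the letter consisting of the identity on $Q\cup Q'$ and the pair $\langle s,t\rangle$. For a triple $\langle p,\{c_{1},\dots,c_{j}\},q\rangle\in E$ take the word
\[
[p\to c_{1}]\,[c_{1}\to c_{2}]\cdots[c_{j-1}\to c_{j}]\,[c_{j}\to q'],
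\]
or the single letter $[p\to q']$ if the label is empty. Concatenate these words in any order, and append the letter $\{\langle q',q\rangle\mid q\in Q\}$.

A path that starts at $p\in Q$ must be in $Q'$ before the last letter. It can leave $p$ only at the beginning of the word for a triple $\langle p,X,q\rangle$. It then visits exactly the colors of $X$, enters $q'$, and stays there until the last letter takes it to $q$. Conversely, every triple gives such a path. Note that only $O(|S|^{2})$ letters are used, so all our lower bounds hold over alphabets of quadratic size.
\end{proof}

\begin{proof}[The algorithms of Theorem~\ref{thm:linear-streett}]
\emph{Emptiness.} For a reachable state $s$, let $\calW$ consist of the color sets of those closed walks of positive length through $s$ that satisfy the Streett pairs. This family is union-closed. The language is nonempty if and only if, for some $s$, a member of $\calW$ has $f\ne0$. By Lemma~\ref{lem:inversion} it suffices to evaluate $f$ on the interiors of $A_{1},\dots,A_{\ell}$.

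The interior of $A_{j}$ is found by the usual refinement for Streett conditions~\cite{EL87}. Delete the states that carry a color outside $A_{j}$. While the colors of the strongly connected component of $s$ meet some $G(i)$ but not $B(i)$, delete the states that carry a color of $G(i)$. No deleted state lies on a closed walk through $s$ that stays within $A_{j}$ and satisfies the pairs. If $s$ is deleted or ends up on no cycle, the interior does not exist. Otherwise it is the color set of the final component.

\emph{Containment.} Consider the complement that Theorem~\ref{thm:upper} builds for the automaton on the right-hand side, using the given colors. Its states have polynomial size, even with the active sets written out. We show that the active sets at a vertex $v$ can be listed in polynomial time; the rest of a transition is then computed as in the proof of Lemma~\ref{lem:summary}.

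Suppose that some active sets have been found, together with their awaited colors. Let $\calW$ consist of the nonempty sets $Y\supseteq\chi(v)$ that satisfy the Streett pairs and for which no found set $X$ has $h_{X}(v)\in Y\subseteq X$. This family is union-closed. It contains every active set not yet found, and none of the found ones. So if $\calW\cap\calF$ is empty, we are done. Otherwise let $Y$ be a member of $\calW\cap\calF$ of largest size. All its active proper supersets have been found, so $Y$ is active by Property~\eqref{en:active}.

By Lemma~\ref{lem:inversion}, $Y$ is the interior of some $A_{j}$ in $\calW$. To compute an interior, start from $A_{j}$ and apply two rules as long as possible. Delete $G(i)$ if the current set meets $G(i)$ but not $B(i)$. Delete $h_{X}(v)$ if the current set contains it and lies inside a found set $X$. Neither rule removes a color from any member of $\calW$ inside $A_{j}$. The result is the interior if it is nonempty and contains $\chi(v)$, and otherwise there is no interior.

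To refute containment, guess an accepting set of colors for the automaton on the left-hand side. Its runs with exactly these recurring colors are recognized by a B\"uchi automaton of polynomial size. Then guess, one step at a time, an accepting lasso in the intersection of this automaton with the complement. This takes nondeterministic polynomial space, and hence polynomial space by Savitch's theorem.
\end{proof}

\end{document}
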